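# A Simpler Proof of the Error Bounds for the Online Heuristics Miner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Heuristics Miner builds a process model from ratios of counts collected along an event stream. Burattin, Sperduti and van der Aalst gave error bounds for these ratios on stationary streams. Their proof estimates numerator and denominator separately and then divides the two estimates. This doubles the failure probability, and the division is valid only for certain signs.

In this paper, we observe that the violation of a bound is exactly a one-sided deviation of a single sample mean. One short argument then gives all four bounds, with the original error terms and with the claimed confidence $1-\delta$ for each measure. Read literally, the original statement is false in some cases. We state the necessary corrections and support them with counterexamples.

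**Keywords:** process mining; event streams; error bounds

## 1 Introduction

The Heuristics Miner [9] connects two activities when their *dependency measure* is large, and it classifies a split by its *AND measure*. Both measures are ratios of direct succession counts. Burattin, Sperduti and van der Aalst [1] introduced an online version of the miner. Their theorem [1, Appendix B, Theorem 1] gives a lower and an upper bound for each measure after finitely many cases of a stationary stream.

The proof in [1] applies Hoeffding's inequality [6] to the numerator and then to the denominator. It intersects the two events, divides the resulting inequalities, and rearranges the quotient. Each event has probability at least $1-\delta$, so this route justifies confidence $1-2\delta$ for a pair of bounds, whereas $1-\delta$ is claimed. Two questions arise:

1. Can a bound be obtained from one estimate, without intersecting events or dividing inequalities?
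2. Does the claimed confidence hold with the original error terms?

We answer both positively. The only probabilistic tool is Hoeffding's inequality, whose short proof is included.

The printed statement cannot be proved word for word, because it has counterexamples. Our statement differs from it in four respects:

- *i)* We state as a hypothesis what the proof in [1] takes for granted, namely that the miner has counted a given number of whole, independent traces.
- *ii)* We correct one sign when the numerator of a bound is negative, and we assert a bound only when its denominator is positive.
- *iii)* We correct a misprint in the AND bounds, following the derivation in [1].
- *iv)* We specify that the confidence $1-\delta$ refers to each measure separately.

Replacing a ratio by a linear combination of its two terms is a classical idea, due to Geary [5] and Fieller [4] for normal variables. Von Luxburg and Franz [8] extend it to confidence sets for general distributions. They also study the alternative of dividing two confidence intervals, which is in essence the method of [1]. Our contribution is to notice that, for Hoeffding's error terms, the first method yields the endpoints of the second at half the failure probability.

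Derumigny, Girard and Guyonvarch [3, Theorem C.1] give a Hoeffding-type inequality for ratios of means. It requires the denominator variable to be bounded away from zero, which succession counts need not be. Later work on stream discovery [2, 7] develops other ways of maintaining the counts. We know of no proof of the bounds of [1] other than the original one.

Section 2 fixes the notation, and Section 3 states and proves the theorem. Section 4 contains the counterexamples, and Section 5 concludes. Appendix A proves Hoeffding's inequality, and Appendix B extends the bounds to unfinished cases.

## 2 Basic concepts

**Definition 1 (Stationary stream).** A *trace* is a finite sequence of activities, and each *case* executes one trace. A *stream* $S$ is an interleaving of the events of its cases. It is *stationary* if the traces, numbered in order of their first events, are independent and identically distributed. A case is *active* from its first event to its last, and $\Delta_c$ is the largest number of simultaneously active cases.

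Let $A_S$ and $R_S$ be the sets of activities and of direct successions occurring in $S$. The random variable $\rho_{ab}\in[0,\xi_{ab}]$ counts how often $b$ directly follows $a$ in one trace.

**Definition 2 (Online Heuristics Miner [1]).** The miner keeps three queues $Q_A,Q_R,Q_C$, of capacities $\max_A,\max_R,\max_C$. They hold activity counters, succession counters $|a>b|$, and the latest activity of each stored case. When a case executes $b$, the counter of $b$ is incremented. If $Q_C$ holds an activity $a$ for this case, then $|a>b|$ is incremented too. Then $b$ is stored for the case. A full queue makes room for a new entry by evicting its least recently used one. The two measures are

$$
a\Rightarrow b=\frac{|a>b|-|b>a|}{|a>b|+|b>a|+1},\qquad
a\Rightarrow(b\wedge c)=\frac{|b>c|+|c>b|}{|a>b|+|a>c|+1}.
$$

We write $nc(t)$ for the size of $Q_C$ at time $t$ plus the number of evictions from $Q_C$ up to that time.

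**Definition 3 (Complete observation).** Fix $n\ge1$. The miner has a *complete observation* of $n$ cases at time $t$ if the events received are precisely those of the first $n$ cases, and no case has been evicted while active.

This is the setting of the proof in [1], which treats the data as $nc(t)$ independent traces from which nothing has been lost. There, the absence of losses is attributed to the condition $\max_C\ge\Delta_c$. That condition does suffice if terminated cases are evicted first: when a new case arrives, at most $\Delta_c-1$ stored cases are active, so a full queue contains a terminated one. It does not suffice under the eviction rule of Definition 2 (Section 4.1). Our proof applies to either rule.

## 3 Error Bounds for Stationary Streams

Each measure is described by two statistics $X$ and $Y\ge0$ of a trace. They take values in intervals of lengths $r_X$ and $r_Y$:

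| Measure | $X$ | $Y$ | $r_X$ | $r_Y$ |
|---|---|---|---|---|
| $a\Rightarrow b$ | $\rho_{ab}-\rho_{ba}$ | $\rho_{ab}+\rho_{ba}$ | $\xi_{ab}+\xi_{ba}$ | $\xi_{ab}+\xi_{ba}$ |
| $a\Rightarrow(b\wedge c)$ | $\rho_{bc}+\rho_{cb}$ | $\rho_{ab}+\rho_{ac}$ | $\xi_{bc}+\xi_{cb}$ | $\xi_{ab}+\xi_{ac}$ |

A bar denotes the average over the first $n$ traces. Let $M_t$ be the value of the measure computed by the miner at time $t$. When $E[Y]>0$, its value on the whole stream is $M=E[X]/E[Y]$. For $0<\delta<1$, put

$$
s=\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad \epsilon_X=r_Xs,\qquad \epsilon_Y=r_Ys .
$$

These are the error terms of [1]. In its notation, both equal $\epsilon_{ab}(t)$ in the first row, and they are $\epsilon_{bc}(t)$ and $\epsilon_{abc}(t)$ in the second.

**Theorem 1 (Error bounds).** *Let $S$ be stationary, with $\max_A\ge|A_S|$ and $\max_R\ge|R_S|$, and let the miner have a complete observation of $n$ cases at time $t$. For either measure, define*

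$$
L=\frac{E[X]-\epsilon_X}{E[Y]+\sigma_L\,\epsilon_Y+\frac1n},\qquad
U=\frac{E[X]+\epsilon_X}{E[Y]-\sigma_U\,\epsilon_Y+\frac1n},
\tag{1}
$$

*where each $\sigma$ is $1$ if the numerator above it is nonnegative, and $-1$ otherwise. Then, with probability at least $1-\delta$,*

$$
L\le M_t\le U,
$$

*a bound being omitted if its denominator is not positive. Each single bound fails with probability at most $\delta/2$.*

**Proof.** Nothing is evicted from $Q_R$, and every event except the first of its case finds its predecessor in $Q_C$. Hence the counts are exact, $nc(t)=n$, and $M_t=\overline X/(\overline Y+\frac1n)$.

For a constant $\lambda$, consider the trace statistic

$$
Z=X-\lambda\left(Y+\tfrac1n\right).
$$

It takes values in an interval of length $r=r_X+|\lambda|r_Y$. Its average $\overline Z=(\overline Y+\frac1n)(M_t-\lambda)$ has the sign of $M_t-\lambda$.

Since $\sigma_LL=|L|$ and $\sigma_UU=|U|$, clearing denominators in (1) gives

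$$
\begin{aligned}
E[Z]&=\epsilon_X+|L|\epsilon_Y=rs &&\text{for }\lambda=L,\\
E[Z]&=-\epsilon_X-|U|\epsilon_Y=-rs &&\text{for }\lambda=U.
\end{aligned}
$$

So $M_t<L$ is the event $\overline Z-E[Z]<-rs$ for $\lambda=L$, and $M_t>U$ is the event $\overline Z-E[Z]>rs$ for $\lambda=U$. By Hoeffding's inequality, each has probability at most $e^{-2ns^2}=\delta/2$. ∎

To recover the form used in [1], take $\sigma_L=\sigma_U=1$ and substitute $E[X]=M\,E[Y]$ and $n=nc(t)$:

$$
M\,\frac{E[Y]}{E[Y]+\epsilon_Y+\frac1{nc(t)}}-\frac{\epsilon_X}{E[Y]+\epsilon_Y+\frac1{nc(t)}}\;\le\;M_t,
\tag{2}
$$

$$
M_t\;\le\;M\,\frac{E[Y]}{E[Y]-\epsilon_Y+\frac1{nc(t)}}+\frac{\epsilon_X}{E[Y]-\epsilon_Y+\frac1{nc(t)}}.
\tag{3}
$$

The two rows of the table give the four bounds.

For the AND measure the signs $\sigma$ can be ignored. Indeed, $X\ge0$ gives $\sigma_U=1$. If $\sigma_L=-1$, then the left side of (2) is negative, so (2) holds surely.

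For fixed $\delta$, both $L$ and $U$ tend to $M$ as the number of cases grows. The online measures are therefore consistent.

## 4 Results on the Original Statement

The following examples explain the differences *i)–iv)* listed in the introduction. The proof above does not depend on them. Each $\xi$ is taken as small as possible.

### 4.1 Incomplete observations

Let every trace be $\langle a,b,c\rangle$, so that the AND measure has $E[X]=E[Y]=M=1$. Let the cases arrive in groups of three. The first executes $a,b$, the second and third then run in full one after the other, and finally the first executes $c$. Here $\Delta_c=2$.

With $\max_C=2$, the arrival of the third case evicts the first, whose succession $(b,c)$ is lost. After $g$ groups, $M_t=2g/(3g+1)<2/3$, while the left side of (2) tends to $1$. The loss of running cases through such evictions is also discussed in [10], for conformance checking.

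Unfinished cases matter even without evictions. Let every trace be $\langle a,b\rangle$, and suppose that $n$ cases have each executed only $a$. The dependency measure is then $0$, while the left side of (2) is close to $1$ for large $n$.

### 4.2 Signs

Let a trace be $\langle a,b\rangle$ with probability $1/n$, and $\langle b,a\rangle$ otherwise. Let $K$ count the traces of the first kind, and consider the dependency measure, with $\epsilon=\epsilon_X=\epsilon_Y$. After adding $1$ throughout, (2) and (3) become

$$
\frac{3}{n+1+n\epsilon}\le\frac{2K+1}{n+1}\le\frac{3}{n+1-n\epsilon}.
$$

For fixed $\delta$ and large $n$ we have $\epsilon<2/5$. The lower bound then fails when $K=0$, and the upper bound fails when $K\ge2$. The probabilities of these events tend to $1/e$ and $1-2/e$, whatever the value of $\delta$. Thus neither $\sigma_L$ nor $\sigma_U$ can always be taken to be $1$.

Positive denominators are needed as well. If every trace is $\langle a,b\rangle$ and $\delta$ is so small that $\epsilon>1+\frac1n$, then the right side of (3) is negative, while $M_t>0$.

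### 4.3 The misprint in the AND bounds

In the factor multiplying $M$, the AND bounds of [1] have $E[X]$ in place of $E[Y]$. This occurs once in the lower bound and twice in the upper bound. As printed, the lower bound therefore tends to $M^2$. If every trace is $\langle a,b,c,b\rangle$, this limit is $4$, whereas $M_t=2n/(n+1)<2$.

When $M\le1$, the printed lower bound is implied by (2). If moreover $0\le\epsilon_Y-\frac1n<E[X]$, the printed upper bound is implied by (3), because $u/(u-h)$ is nonincreasing in $u>h$ for $h\ge0$.

### 4.4 Joint confidence for both measures

By Theorem 1, the bounds for the two measures hold together with probability at least $1-2\delta$. This cannot be raised to $1-\delta$ in general.

Take $n=1$ and $\delta=2e^{-18/25}<1$, so that $s=3/5$. By concatenating blocks $\langle a,b,d\rangle$, $\langle a,c,d\rangle$ and $\langle b,c,d\rangle$, form three equally likely traces with $\rho_{ba}=\rho_{cb}=0$ and the following counts:

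| $(\rho_{ab},\rho_{ac},\rho_{bc})$ | Measure | $M_t$ | Violated bound |
|---|---|---|---|
| $(0,29,30)$ | dependency | $0$ | $L=1/34$ |
| $(1,29,0)$ | AND | $0$ | $L=2/39$ |
| $(1,0,30)$ | AND | $15$ | $U=38/3$ |

Some bound always fails. All numerators and denominators in (1) are positive here, and the AND measure has $E[X]=E[Y]=20$. The example therefore applies to the printed bounds as well.

## 5 Conclusions and Future Work

Each error bound for the Online Heuristics Miner is a single Hoeffding estimate for $X-\lambda(Y+\frac1n)$, where $\lambda$ is the bound itself. This removes the separate treatment of numerator and denominator, and it establishes the confidence level claimed in [1].

A natural next step is to study the variants with aging introduced in [1]. Their weights depend on the interleaving of the cases, so the contributions of different traces need not be independent.

## A Hoeffding's Inequality

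We include the standard proof for completeness.

**Theorem 2 (Hoeffding [6]).** *Let $\overline Z$ be the average of $n$ independent copies of a variable $Z$ with values in an interval of length $r$, and let $s>0$. Each of the events $\overline Z-E[Z]>rs$ and $\overline Z-E[Z]<-rs$ has probability at most $e^{-2ns^2}$.*

**Proof.** The case $r=0$ is trivial. Otherwise, put $W=(Z-E[Z])/r$ and $\psi(u)=\ln E[e^{uW}]$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(u)$ is the variance of $W$ under the law with density $e^{uW-\psi(u)}$. It is at most $1/4$, because $W$ stays within $1/2$ of the midpoint of its interval. Hence $\psi(u)\le u^2/8$, and Markov's inequality gives

$$
P(\overline W>s)\le e^{n\psi(4s)-4ns^2}\le e^{-2ns^2}.
$$

For the other event, replace $Z$ by $-Z$. ∎

## B Error Bounds at Arbitrary Times

With larger error terms, the argument of Section 3 needs neither a complete observation nor a number of cases fixed in advance. Call a started case *partial* at time $t$ if it is unfinished or has been evicted while active.

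**Theorem 3 (Partial cases).** *Let $S$ be stationary, with $\max_A\ge|A_S|$ and $\max_R\ge|R_S|$. Fix a measure and an integer $k\ge0$. Define $L_n,U_n$ as in Theorem 1, with $s$ replaced by $s_n+k/n$, where*

$$
s_n=\sqrt{\frac{\ln(2n(n+1)/\delta)}{2n}}.
$$

*With probability at least $1-\delta$, we have $L_n\le M_t\le U_n$ for every $n\ge1$ and every time $t$ at which exactly $n$ cases have started and at most $k$ of them are partial.*

**Proof.** Fix $n$, and take $Z$ and $r$ as in the proof of Theorem 1, with $\lambda=U_n$. Then $E[Z]=-r(s_n+k/n)$.

A partial case can lose successions but cannot gain any, so its recorded counts still lie in the intervals $[0,\xi]$. Computing $Z$ from the recorded counts therefore changes $\overline Z$ by at most $rk/n$. Thus $M_t>U_n$ implies $\overline Z>-rk/n$, that is, $\overline Z-E[Z]>rs_n$.

The last event does not depend on $t$, and by Theorem 2 it has probability at most $\delta/(2n(n+1))$. The lower bound is symmetric. Summing over both bounds and all $n\ge1$ gives $\delta$. ∎

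In particular, suppose that no active case is evicted and that $k$ is a deterministic upper bound on $\Delta_c$. Then Theorem 3 covers the entire run of the miner.
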